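# What a Non-Backtracking Eigenvector Knows About the Rule of a Sparse Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Caltagirone, Krzakala and Zdeborová proposed to learn the rule behind a sparse hypergraph by labelling the vertices with a non-backtracking eigenvector and tabulating the labels on the hyperedges. We ask what this table measures. We work in the irreducible hypergraph block model with equal expected degrees, use a simple informative eigenvalue, and label by sign. As the degree decreases to the detection threshold, the table converges to that of a conditionally Gaussian field, which is independent of the planted labels and depends on the rule only through that eigenvalue. In planted 2-in-4-SAT the overlap tends to zero as the degree $c$ decreases to 3, yet the fraction of monochromatic clauses vanishes like $(c-3)^3$. We then show that the same eigenvector does reveal the rule. At every degree above the threshold, a parameter-free algorithm recovers the kernel up to an explicit merging of labels, which no local statistic of the eigenvector can undo. If the associated eigenfunction separates the labels, it recovers the number of groups and the whole kernel, however weak the other eigenvalues are.

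## I. Introduction

A network with hidden groups poses two problems: finding the groups, and finding the rule by which they interact. At large degree the first solves the second, because one can label almost every vertex correctly and then count. At bounded degree a positive fraction of the labels is wrong, and the errors depend on the edges being counted.

The first problem is well understood for spectral methods. The non-backtracking matrix was proposed for graphs in [2] and analysed in [3]. Angelini et al. [1] extended it to hypergraphs and predicted its threshold. Stephan and Zhu [4] proved the prediction and computed the correlation of the eigenvectors with the labels. Mixed hyperedge sizes are treated in [5].

Less is known about the second problem. The parameters of the symmetric two-group graph model can be estimated above the threshold [6]. For general graph kernels, the closest result is due to Abbe, Li and Sly [7]. They learn the projection of the kernel on the eigenspaces above the threshold, provided those eigenvalues are simple. On a hypergraph even all the eigenspaces would not suffice, since they describe only the pair marginal of the kernel.

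Nevertheless, [1] suggests that the spectral method learns the rule. The evidence is its Table I, which lists the inferred labels on the 34000 clauses of a planted 2-in-4-SAT instance at degree 3.4. Of these clauses, 64% are balanced and just one is monochromatic. This is surprising so close to the threshold 3, where the labels are poor: independent fair labels would make one clause in eight monochromatic.

Here we determine what such a table measures. Near the threshold it reflects the eigenvalue equation, and rules with no pattern in common can give the same limiting table (Theorem 1). We also determine exactly what the local statistics of the eigenvector reveal about the rule, and give an algorithm that extracts it (Theorem 2). One eigenvector can yield the parts of the kernel below the threshold, which goes beyond [7] even for graphs, together with all the higher-order interactions.

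Several ingredients are borrowed. The description of eigenvectors by tree martingales comes from [3], [4]. Our Gaussian limit is a near-critical version of the Kesten–Stigum central limit theorem [8], and resembles the Gaussian waves of regular graphs [9]. Estimating powers of an eigenfunction by weighted stars is an idea of [7], where it is combined with sample splitting. Recovering atoms from moments is classical [10]. That fitted partitions show structure even in random graphs was observed for modularity in [11].

Sec. II describes the two algorithms and Sec. III the model. Sec. IV gives the local form of the eigenvector. Secs. V and VI contain the two main theorems, Sec. VII treats examples, and Sec. VIII concludes.

## II. Kernel Estimation Algorithms

Let $G$ be a $k$-uniform hypergraph on $N$ vertices. The non-backtracking matrix is indexed by incident pairs, with $B_{(i\to e)(j\to f)}=1$ if $j\in e\setminus i$ and $f\ne e$, and $0$ otherwise. For a real eigenvalue $\hat\mu\neq0$, let $v$ be a real left eigenvector:

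$$\hat\mu\,v_{i\to e}=(B^Tv)_{i\to e}=\sum_{f\ni i,\ f\ne e}\ \sum_{j\in f\setminus i}v_{j\to f}.$$

Put $(Jv)_{i\to e}=\sum_{j\in e\setminus i}v_{j\to e}$. Then $w=Jv$ is a right eigenvector. The vector clustered in [1, Sec. II] is, up to scale,

$$u_i=\hat\mu^{-1}\sum_{e\ni i}w_{i\to e}.$$

We normalise so that $\|u\|^2=N$. For every $e\ni i$ the eigenvalue equation gives

$$u_i=v_{i\to e}+\hat\mu^{-1}\sum_{j\in e\setminus i}v_{j\to e}.\tag{1}$$

**The table.** We cluster by sign. Among the hyperedges on which $u$ is not identically zero, let $\pi_N(r)$ be the fraction having exactly $r$ vertices with $u_i>0$.

**The learning algorithm.** The second term of (1) couples the vertices of $e$ whatever their labels are. We avoid it by working with $v$. Given numbers $Z_{f\to i}$ and a polynomial $L(x)=\sum_r l_rx^r$, define

$$L[i\to e]=\sum_r l_r\sum_{f_1,\dots,f_r}Z_{f_1\to i}\cdots Z_{f_r\to i}.\tag{2}$$

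The inner sum is over ordered tuples of distinct hyperedges that contain $i$ and differ from $e$. Start with $Z_{f\to i}=\sum_{j\in f\setminus i}\bar v_{j\to f}$, where $\bar v$ is $v$ clipped to $[-\log N,\log N]$, and repeat the following round.

- Let $m_r$ be the average of $x^r[i\to e]$ over incident pairs. Find the least $p$ with $\det(m_{r+s})_{0\le r,s\le p}<1/\log N$.
- Solve $m_{r+p}+\sum_{s<p}b_sm_{r+s}=0$ for $0\le r<p$. Let $L_1,\dots,L_p$ be the Lagrange basis polynomials at the roots of $x^p+\sum_{s<p}b_sx^s$, taken in increasing order.
- Let $\hat\kappa(A_1,\dots,A_k)$ be the average of $\prod_sL_{A_s}[i_s\to e]$ over all ordered hyperedges $e=(i_1,\dots,i_k)$.
- If $p$ is the same as in the previous round, output $p$ and $\hat\kappa$. Otherwise draw independent uniform $\theta_{A_2\dots A_k}\in[0,1]$. Add to $Z_{f\to i}$ the average, over orderings $(j_2,\dots,j_k)$ of $f\setminus i$, of
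$$\sum_{A_2,\dots,A_k}\theta_{A_2\dots A_k}\prod_{s=2}^kL_{A_s}[j_s\to f].$$

The algorithm uses only $G$ and $v$. We shall see that with high probability all its steps are well defined.

## III. The Model

We use the model of [1] with equal expected degrees, parametrised as follows. A *rule* is a permutation-invariant probability law $\kappa$ on $[q]^k$, with one-coordinate marginal $n_a>0$. As in [4], exactly $n_aN$ vertices have label $a_i=a$. Each $k$-set $e$ is present independently with probability

$$\frac{c\,\kappa(a_e)}{\binom N{k-1}\prod_{i\in e}n_{a_i}}.$$

Thus $c$ is the limiting mean degree, and $\kappa$ is the law of the labels on a typical hyperedge. Both are fixed as $N\to\infty$.

The matrix $T_{ab}=\kappa(a_2=b\mid a_1=a)$ is reversible with respect to $n$. Throughout we assume:

**(A)** *$T$ is irreducible, $\lambda$ is a simple eigenvalue of $T$ with $0<|\lambda|<1$, and $c>c_*:=1/((k-1)\lambda^2)$.*

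Let $\varphi$ be the eigenfunction, with $\sum_an_a\varphi(a)^2=1$, and set

$$d=c(k-1),\quad \mu=d\lambda,\quad \tau=\frac d{\mu^2}<1,\quad \gamma=\frac{1+(k-2)/\mu}{1-\tau},\quad \psi=\frac{\varphi}{\sqrt\gamma}.$$

Since $\mathbb E_\kappa(\sum_i\varphi(a_i))^2\ge0$, we have $\lambda\ge-1/(k-1)$. Also $|\mu|>1/|\lambda|$, so

$$\mu>1\quad\text{or}\quad\mu<-(k-1).\tag{3}$$

Our only input from random matrix theory is the following.

**Theorem (Stephan and Zhu [4, Theorems 1 and 2]).** *There is $\delta>0$ such that, with high probability, $B$ has exactly one eigenvalue $\hat\mu$ in a small fixed disc about $\mu$, and for a suitable sign of $u$,*

$$\hat\mu=\mu+O(N^{-\delta}),\qquad \frac1N\sum_iu_i\varphi(a_i)=\gamma^{-1/2}+O(N^{-\delta}).\tag{4}$$

They state this for the last $N$ coordinates of the eigenvector of the reduced $2N\times2N$ matrix, which are proportional to $u$ [1, Sec. IV]. Being unique, $\hat\mu$ is real. We use this eigenvalue and this sign from now on. The other sign amounts to replacing $\varphi$ by $-\varphi$.

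The local limit of $G$ is a hypertree. A vertex with label $a$ has $\mathrm{Poisson}(c)$ child hyperedges, and each carries $k-1$ children with labels drawn from $\kappa(\cdot\mid a)$. The tree starts either from a vertex with label law $n$, or from an ordered hyperedge with label law $\kappa$. We need the following standard estimate.

**Lemma 1.** *Let $1\le r\le\sqrt{\log N}$. Let $F$ be a function of the labelled ball of radius $r$ about a vertex or an ordered hyperedge. Suppose $|F|\le(\Delta+\log N)^{O(r)}$, where $\Delta$ is the largest degree in the ball. Then with high probability the average of $F$ over $G$ is within $N^{-1/3}$ of its expectation on the tree.*

*Proof.* By Poisson tail bounds, all degrees of $G$ are at most $\log N$ with high probability. The event $\Delta>\log N$ contributes $N^{-\omega(1)}$ to the tree expectation. So we may set $F=0$ on that event, and then $|F|\le N^{o(1)}$.

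Explore the balls about one or two uniform vertices, stopping if a degree exceeds $\log N$. This reveals $N^{o(1)}$ vertices. At each step, the chance of meeting a known vertex and the error of the Poisson approximation are both $N^{-1+o(1)}$. The explorations therefore couple with independent trees, with failure probability $N^{-1+o(1)}$. Hence the bias and the variance of the average are $N^{-1+o(1)}$, and Chebyshev's inequality applies.

For hyperedges, first sum $F$ over the ordered hyperedges with a given first vertex. The other hyperedges at that vertex still form a Poisson family, which gives the hyperedge-rooted tree. ∎

Call a quantity *negligible* if, for every fixed $A$, it is $O((\log N)^{-A})$ with high probability.

## IV. The Eigenvector on the Planted Model

For a vertex $i$ of the tree, let $D_t$ be the size of generation $t$ below it, and set

$$Y_i^{(t)}=\mu^{-t}\sum_{j\text{ in generation }t}\psi(a_j).$$

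This is a martingale in $t$.

**Lemma 2.** *It has a limit $Y_i$, which satisfies $Y_i=\mu^{-1}\sum_{j\text{ child of }i}Y_j$ and $\mathbb E[Y\mid a]=\psi(a)$. Moreover:*

1. *For $p\ge2$, we have $\|Y\|_p\le C_p$ and $\|Y-Y^{(t)}\|_p\le C_p\tau^{t/2}$, uniformly for $c$ in a bounded interval $(c_*,c_1]$.*
2. *$\mathbb EY^2=1$, and $\mathbb E[Y^2\mid a]\to1$ for each $a$ as $c\downarrow c_*$.*
3. *$Y=0$ on extinction. Given survival and the root label, $Y$ has no atoms.*

*Proof.* The increment $Y^{(t+1)}-Y^{(t)}$ is $\mu^{-t-1}\gamma^{-1/2}$ times a sum of $D_t$ conditionally independent centred variables with bounded moments. Since $d\ge\lambda^{-2}>1$, we have $\|D_t\|_p\le C_pd^t$. So the increment has $L^p$ norm at most $C_p\gamma^{-1/2}\tau^{t/2}$. By (3), $\gamma(1-\tau)\ge1/(k-1)$. Burkholder's inequality now gives convergence and claim 1.

Let $s(a)=c\,\mathbb E_\kappa[(\sum_{j\ge2}\varphi(a_j))^2\mid a_1=a]$. Its mean is $d(1+(k-2)\lambda)>0$. Summing the variances of the increments gives

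$$\operatorname{Var}(Y\mid a)=\frac1{\gamma\mu^2}\sum_{t\ge0}\tau^t(T^ts)(a).\tag{5}$$

Averaging over $a$ and adding $\mathbb E\psi^2=1/\gamma$ gives $\mathbb EY^2=1$. As $c\downarrow c_*$ we have $\tau\uparrow1$ and $\psi\to0$. By irreducibility, $(1-\tau)\sum_t\tau^tT^ts$ tends to a positive constant function. This proves claim 2.

Irreducibility also makes (5) positive for every $a$. Given $t$ generations, $Y$ is thus a sum of $D_t$ independent variables, each having one of $q$ non-degenerate laws scaled by $\mu^{-t}$. By the Kolmogorov–Rogozin inequality its atoms are at most $C/\sqrt{D_t}$. Since $D_t\to\infty$ on survival, claim 3 follows. ∎

The next statement is essentially contained in the pseudo-eigenvector analysis of [3], [4]. We deduce it from (4) alone. Regard a function $f$ of labels as the vector $f_{i\to e}=f(a_i)$, and let $v^{(t)}=\mu^{-t}(B^T)^t\psi$.

**Proposition 3.** *For $t=\lceil(\log\log N)^2\rceil$, the quantity $N^{-1}\|v-v^{(t)}\|^2$ is negligible. The labelled hypergraph marked with $v$ converges locally, in probability, to the tree marked with $Y$. The empirical law of $(a_i,u_i)$ converges to that of $(a,Y)$.*

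*Proof.* The eigenvalues of $J$ are $k-1$ and $-1$. By (3), $I+J/\hat\mu$ has a bounded inverse. Degrees are at most $\log N$, so (1) gives $\|w\|^2=O(N\log N)$. Define

$$\mathcal L(F)=\frac{\langle w,F\rangle}{\hat\mu N}.$$

Then $\mathcal L(B^TF)=\hat\mu\,\mathcal L(F)$ and $|\mathcal L(F)|\le C\|F\|\sqrt{\log N/N}$. If $F$ depends only on the vertex, then $\mathcal L(F)=N^{-1}\sum_iu_iF_i$. Put $m=t^2$ and $\eta=\tau^{m/2}\sqrt{\log N}$.

First let $\varphi'$ be an eigenfunction of $T$ with eigenvalue $\lambda'\ne\lambda$, and put $H=B^T\varphi'-d\lambda'\varphi'$. On the tree, $(B^T)^mH$ is a sum of $D_m$ conditionally independent centred terms, so its second moment is $O(d^m)$. By Lemma 1,

$$(\hat\mu-d\lambda')\mathcal L(\varphi')=\hat\mu^{-m}\mathcal L((B^T)^mH)=O(\eta).$$

Expanding in eigenfunctions and using (4), every function $f$ of labels satisfies

$$\mathcal L(f)=\mathbb E[f\psi]+O(\eta\|f\|_\infty).\tag{6}$$

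Next let $u^{(t)}_i=\mu^{-1}\sum_{e\ni i}(Jv^{(t-1)})_{i\to e}$. On the tree this is $\mu^{-t}$ times the sum of $\psi$ over the vertices at distance $t$ from $i$. For a vertex $l$, let $F_l$ be the sum of $u^{(t)}_j$ over generation $t$ below $l$. It depends only on the subtree of $l$, and $\|F_l\|_2\le C^t$. Put $f(a)=\mathbb E[F_l\mid a_l=a]$.

On the tree, $(B^T)^mu^{(t)}-(B^T)^{m-t}f$ is the sum of $F_l-f(a_l)$ over generation $m-t$. Its second moment is at most $C^{2t}d^m$. Lemma 1 therefore gives

$$\mathcal L(u^{(t)})=\hat\mu^{-t}\mathcal L(f)+O(C^t\eta).\tag{7}$$

The vertex-rooted tree is a local limit of finite hypergraphs. We may thus exchange the roles of the root $o$ and a vertex at distance $t$, which yields

$$\mathbb E[f\psi]=\mathbb E\Big[u_o^{(t)}\sum_{\operatorname{dist}(o,l)=t}\psi(a_l)\Big]=\mu^t\,\mathbb E(Y^{(t)})^2=\mu^t(1+O(\tau^t)).$$

Since $C^t\eta=o(\tau^t)$, (6) and (7) give $N^{-1}\langle u,u^{(t)}\rangle=1+O(\tau^t)$. Lemmas 1 and 2 give $N^{-1}\|u^{(t)}\|^2=1+O(\tau^t)$. Hence $N^{-1}\|u-u^{(t)}\|^2=O(\tau^t)$, which is negligible.

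Finally, $u_i^{(t)}=v^{(t)}_{i\to e}+\mu^{-1}(Jv^{(t-1)})_{i\to e}$, and $N^{-1}\|v^{(t)}-v^{(t-1)}\|^2=O(\tau^t)$ by the same lemmas. Subtracting from (1) and inverting $I+J/\hat\mu$ proves the first claim. For the other claims, apply Lemma 1 to bounded Lipschitz local functions of $v^{(t)}$ or $u^{(t)}$, and use Lemma 2. ∎

## V. The Table at the Phase Transition

Let $W=\lim_t\lambda^{2t}D_t$ be the normalised population limit of the unlabelled tree at degree $c_*$. It has mean one and is positive almost surely on survival. Set

$$\xi=\sqrt W\,g,$$

where $g$ is an independent standard Gaussian. The law of $\xi$ depends only on $k$ and $|\lambda|$.

**Theorem 1.** *Assume (A).*

*(i) Draw $(a_1,\dots,a_k)$ from $\kappa$. Given these labels, draw independent $Y_1,\dots,Y_k$, and put $U_i=Y_i+\mu^{-1}\sum_{j\ne i}Y_j$. Then $\pi_N$ converges in probability to the law $\pi_c$ of the number of positive $U_i$, conditioned on $U\ne0$.*

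*(ii) Let $N\to\infty$ and then $c\downarrow c_*$. The entries of $v$ entering any fixed ball at its boundary become independent copies of $\xi$, independent of the ball and of its planted labels. Also $u_i$ becomes independent of $a_i$.*

*(iii) As $c\downarrow c_*$, the table $\pi_c$ tends to the law $\pi_*$ of the number of positive coordinates of*

$$U^*_i=\xi_i+\lambda\sum_{j\ne i}\xi_j,\qquad i=1,\dots,k,\tag{8}$$

*conditioned on $U^*\ne0$, where the $\xi_i$ are independent copies of $\xi$. In particular $\pi_*$ depends only on $k$ and $\lambda$.*

*Proof.* (i) By (1) and Proposition 3, the empirical law of $(u_i)_{i\in e}$ converges to that of $U$. Let $\rho$ be the extinction probability below a vertex. By Lemma 2, $U=0$ with probability $\rho^k$, and otherwise almost surely no coordinate vanishes.

On a tree component $B$ is nilpotent, so $u=0$ there. Asymptotically, at least a fraction $\rho^k$ of the hyperedges therefore have $u\equiv0$. By weak convergence, at most that fraction do. The law on the remaining hyperedges thus converges to that of $U$ given $U\neq0$. This law does not charge the boundaries of the orthants, which proves (i).

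(ii) By Proposition 3 and the conditional independence of subtrees, it suffices to show that the law of $Y$ given any root label $a$ tends to that of $\xi$.

Fix $\theta$ and $t$, and let $c\downarrow c_*$, so that $\mu\to1/\lambda$. By Lemma 2 and Taylor's formula, every label $b$ satisfies

$$\mathbb E[e^{\mathrm i\theta Y/\mu^t}\mid b]=e^{-\theta^2\lambda^{2t}/2}+O(|\lambda|^{3t})+o(1),$$

with an implied constant independent of $t$. Given $t$ generations, the characteristic function of $Y$ is a product of $D_t$ such factors, each of modulus at most one. The law of $D_t$ does not depend on $a$ and is continuous in $c$, and $\mathbb ED_t\to\lambda^{-2t}$. Therefore

$$\limsup_{c\downarrow c_*}\Big|\mathbb E[e^{\mathrm i\theta Y}\mid a]-\mathbb E_{c_*}e^{-\theta^2\lambda^{2t}D_t/2}\Big|=O(|\lambda|^t).$$

As $t\to\infty$ the second expectation tends to $\mathbb Ee^{-\theta^2W/2}=\mathbb Ee^{\mathrm i\theta\xi}$.

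(iii) By (ii), $U$ converges in law to $U^*$. The atoms at zero converge because $\rho$ is continuous in $c$. Given $U^*\neq0$, almost surely no coordinate of $U^*$ vanishes. The conditional orthant probabilities therefore converge. ∎

## VI. Learning the Kernel

The table loses the rule because $u$ mixes the entries $v_{i\to e}$, $i\in e$. Before mixing, these entries are in the limit independent observations of the labels on $e$.

To state what they reveal, start from the partition of $[q]$ into level sets of $\varphi$. Split a class whenever two of its labels $a$ give different laws, under $\kappa(\cdot\mid a)$, to the classes of the other $k-1$ vertices. Repeat until nothing changes; this is colour refinement. Call the resulting partition $\mathcal P_\varphi$, and let $\kappa/\varphi$ be the rule induced by $\kappa$ on its classes.

**Theorem 2.** *Assume (A).*

*(i) With high probability the algorithm of Sec. II outputs $p=|\mathcal P_\varphi|$, using $N(\log N)^{O(1)}$ operations once $v$ is given. Up to a permutation of the classes, $\hat\kappa-\kappa/\varphi$ is negligible.*

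*(ii) The local limit of $(G,v)$ is the same under $\kappa$ and under $\kappa/\varphi$. So averages of bounded continuous local functions of $(G,v)$ have the same limits under the two rules.*

If $\varphi$ takes $q$ distinct values, which is automatic for $q=2$, then $\kappa/\varphi=\kappa$. Nothing is assumed about the size of the other eigenvalues. The degree $c$ is read from the number of hyperedges, so in this case the whole model is learned.

*Proof.* (i) We first run the algorithm on the hyperedge-rooted tree. We use $Y$ in place of $\bar v$, expectations in place of averages, and the test "determinant $=0$".

In each round, $Z_{f\to i}$ is a function of the branch formed by $f$ and the subtrees of its children. All its moments are finite by Lemma 2. Put $z(a)=c\,\mathbb E[Z_{f\to i}\mid a_i=a]$. In the first round $z=\mu\psi$.

Given $a_i$, the branches below $i$ are independent and their number is Poisson, with $r$th factorial moment $c^r$. So (2) gives

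$$\mathbb E\big[L[i\to e]\mid a_i\big]=L(z(a_i)).\tag{9}$$

In particular $m_r=\sum_an_az(a)^r$. The Hankel matrix is the Gram matrix of $1,z,\dots,z^p$ in $L^2(n)$. It first becomes singular when $p$ is the number of values of $z$, and the monic polynomial found in the second step then has exactly these values as its roots. Thus $L_A(z(a))$ is the indicator that $a$ lies in the $A$th level set of $z$.

The subtrees of the vertices of $e$ are independent given their labels. By (9),

$$\mathbb E\prod_{s=1}^kL_{A_s}[i_s\to e]=\kappa(A_1\times\dots\times A_k).$$

For the same reason, the update replaces $z(a)$ by

$$z(a)+c\sum_{A_2,\dots,A_k}\theta_{A_2\dots A_k}\,\kappa(A_2\times\dots\times A_k\mid a).$$

For almost every $\theta$, two labels receive the same new value exactly when they had the same old value and all these conditional probabilities agree. Each update therefore performs one refinement step. After at most $q$ rounds the algorithm stops and returns $\kappa/\varphi$.

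Now run it on $G$, with the $\theta$'s fixed outside the exceptional null set. Consider any bounded number of rounds, using polynomials of bounded degree. Expanding (2), each statistic is a linear combination of boundedly many *basic averages*. A basic average is an average over ordered hyperedges of a sum, over nearby configurations of one fixed shape, of products of entries of $\bar v$. The coefficients are polynomials in the $\theta$'s and in the coefficients of the Lagrange polynomials already computed.

Each basic average differs negligibly from its tree value, in three steps:

- Degrees and clipped entries are at most $\log N$. Replacing $v$ by $v^{(t)}$ therefore costs at most $(\log N)^{O(1)}N^{-1}\|v-v^{(t)}\|_1$, which is negligible by Proposition 3.
- Lemma 1 replaces the average by a tree expectation.
- Removing the clipping and replacing $Y^{(t)}$ by $Y$ has negligible cost, by Hölder's inequality and Lemma 2 with arbitrarily large exponents.

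We conclude by induction on the rounds. Each Hankel determinant examined is negligibly far from its tree value, which is either a positive constant or zero. The test against $1/\log N$ thus finds the right $p$. The linear system is then nonsingular and the roots are real and simple. So the Lagrange coefficients are smooth functions of the moments near their tree values, and their errors are negligible too. This proves the claim about $\hat\kappa$. Each basic average has $N(\log N)^{O(1)}$ terms, which gives the operation count.

(ii) Since $\mathcal P_\varphi$ is stable under refinement, the classes of the labels on the tree evolve as the tree process of $\kappa/\varphi$. The transition matrix of this rule is the restriction of $T$ to functions constant on classes. That space contains $\varphi$, so $\kappa/\varphi$ satisfies (A) with the same $\lambda$, $\mu$ and $\gamma$. The variables $Y$ are the same functions of the classes in both models. Proposition 3 completes the proof. ∎

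## VII. Examples

### A. Block models

*Two rules with one table.* Take $k=6$ and labels $\pm1$, and let $S$ be the sum of the labels on a hyperedge. Consider two sign-symmetric rules:

- in the first, $S=\pm2$ always;
- in the second, $S=0$ with probability $8/9$, and $S=\pm6$ otherwise.

No pattern is allowed by both. Each has $\mathbb ES^2=4$, hence $\lambda=-1/15$ and $c_*=45$. By Theorem 1 their tables have the same limit as $c\downarrow45$. This limit is at total variation distance at least $1/2$ from the true table of one of them. Theorem 2 learns each rule at every $c>45$.

*Graphs.* For $k=2$, let $\lambda_{\rm tab}$ be the mean, under $\pi_*$, of the product of the two inferred signs. With two equal groups, this is the value of $\lambda$ one would read from the table. Although the inferred labels carry no information in this limit,

$$|\lambda_{\rm tab}|\ge\frac4\pi\arctan|\lambda|>|\lambda|.$$

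Indeed, by (8) the product of the signs is $\operatorname{sgn}\lambda$ when one $|\xi_i|$ is less than $|\lambda|$ times the other. Otherwise it is $\operatorname{sgn}(\xi_1\xi_2)$, which averages to zero. Given $r=\sqrt{W_1/W_2}\in[0,\infty]$, the first event has probability

$$\frac2\pi\Big(\arctan(|\lambda|r)+\arctan\frac{|\lambda|}r\Big)=\frac2\pi\arctan\frac{|\lambda|(r+1/r)}{1-\lambda^2}.$$

This is smallest at $r=1$, which gives the first inequality. The second follows from the strict concavity of $\arctan$ on $[0,1]$.

### B. Planted 2-in-4-SAT

Here $\kappa$ is uniform on the six balanced strings in $\{\pm1\}^4$. We have $\lambda=-1/3$, $\mu=-c$ and $c_*=3$. By (4), the squared correlation of $u$ with the planted assignment tends to $(c-3)/(c-2)$.

Let $\rho_*\approx0.05$ be the extinction probability at $c=3$. Let $f$ be the density of the part of the law of $\xi$ away from zero.

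**Theorem 3.** *As $c\downarrow3$,*

$$\pi_c(0)=\pi_c(4)\sim K(c-3)^3,\qquad K=\frac{2}{3(1-\rho_*^4)}\int_0^\infty x^3f(x)^4\,dx\in(0,\infty).$$

*Moreover $\pi_*(1)=\pi_*(3)$, and, with $\Sigma=W_1+\dots+W_4$,*

$$\pi_*(2)=\frac6\pi\,\mathbb E\left[\arcsin\frac{4W_1+4W_2-\Sigma}{\sqrt{(8W_1+\Sigma)(8W_2+\Sigma)}}\ \middle|\ \Sigma>0\right].\tag{10}$$

*Proof.* We first strengthen the convergence of $Y$ to convergence of densities. Put $\Phi(x)=e^{c(x^3-1)}$, so that $\rho=\Phi(\rho)$. Write $\chi(\theta)=\mathbb E[e^{\mathrm i\theta Y}\mid+]=\rho+h(\theta)$. The label $-$ gives $\bar\chi$, so the recursion for $Y$ reads

$$\chi(\theta)=\exp\big(c\,(\chi\bar\chi^2)(-\theta/c)-c\big).$$

Expanding about $\rho$, where all coefficients are nonnegative, gives

$$\rho+|h(\theta)|\le\Phi\big(\rho+|h(\theta/c)|\big).$$

On $1\le|\theta|\le4$, the quantity $\rho+|h|$ converges uniformly to $\mathbb Ee^{-\theta^2W/2}$. It is therefore bounded away from 1 there for $c$ near 3. A bounded number of iterations of $\Phi$ brings it close to $\rho$, where $\Phi'(\rho)=3c\rho^3<1/100$. As $c^3<100$, we obtain $|h(\theta)|\le C|\theta|^{-3}$ uniformly for $c$ near 3. By Fourier inversion and dominated convergence, the nonzero parts of the two conditional laws have bounded densities $f_\pm$, which converge uniformly to $f$.

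Put $\varepsilon=c-3$. The coordinate $U_i$ is a positive multiple of $Y_i-(c+1)^{-1}\sum_jY_j$, which we write as $\varepsilon z_i$. Inverting gives $Y_i=\varepsilon z_i+\sum_jz_j$, with Jacobian $\varepsilon^3(4+\varepsilon)$. If all $z_i$ are positive then so are all $Y_i$, and the atoms at zero play no part. Hence, for any balanced string $a$,

$$\mathbb P(\text{all }U_i>0)=\varepsilon^3(4+\varepsilon)\int_{z>0}\prod_{i=1}^4f_{a_i}\Big(\varepsilon z_i+\sum_jz_j\Big)\,dz.$$

On the region $\sum_jz_j>R$ we have $Y_1>R$ and $|Y_j-Y_1|\le\varepsilon Y_1$ for all $j$. By Lemma 2, this region has probability at most $C\varepsilon^3\,\mathbb E[Y_1^3;Y_1>R]\le C'\varepsilon^3/R$. On the rest the integrand converges uniformly. The integral therefore tends to $\int_0^\infty\frac{x^3}6f(x)^4dx$, which is finite and positive. Dividing by $1-\rho^4$ gives $K$. The equalities between entries follow from sign symmetry.

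At the threshold, $U^*_i$ is proportional to $\xi_i-\frac14\sum_j\xi_j$. Given the $W$'s, this is a centred Gaussian vector whose coordinates sum to zero. Its correlation $r_{12}$ is minus the argument of the arcsine in (10).

One coordinate is the only positive one exactly when the other three are negative. By the Gaussian orthant formula this has probability $\frac18+\frac1{4\pi}\sum\arcsin r_{ij}$, where the sum is over the three pairs among them. Adding the four choices and the two signs, a 3–1 split has probability $1+\frac1\pi\sum_{i<j}\arcsin r_{ij}$. Taking the complement and averaging gives (10). ∎

For orientation, replace each $W_i$ in (10) by its mean 1, which gives $\frac6\pi\arcsin\frac13$. This substitution is only an approximation, and we do not bound its error.

| Pattern | 0000 | 0001 | 0011 | 0111 | 1111 |
|---|---|---|---|---|---|
| True rule | 0 | 0 | 1 | 0 | 0 |
| Independent fair labels | 0.063 | 0.250 | 0.375 | 0.250 | 0.063 |
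| Table I of [1], $c=3.4$ | 0.00003 | 0.170 | 0.640 | 0.191 | 0 |
| Zero overlap: (10) with $W\equiv1$ | 0 | 0.175 | 0.649 | 0.175 | 0 |

The rule guessed in [1] was nonetheless correct, for a reason special to this example. With two equal groups, $\lambda=-1/3$ forces the labels on every clause to sum to zero. The one number that the table retains at the threshold thus happens to determine the rule.

## VIII. Conclusion

We have computed the limit of the table obtained by counting spectral sign labels on hyperedges. Near the detection threshold it is produced by the eigenvalue equation acting on noise. In planted 2-in-4-SAT, the monochromatic clauses disappear in the same limit in which the labels become useless.

The suggestion of [1] that the spectral method can learn the rule is still right. A single eigenvector, read before its entries are summed at the vertices, yields the rule $\kappa/\varphi$ at every degree above the threshold, and its local statistics yield nothing finer.

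Our results assume equal expected degrees and a simple eigenvalue. They therefore do not cover the symmetric three-group example of [1], where the eigenvalue is double. We have not tried to optimise the rate of convergence.
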